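# The Price of Symmetric Step Sizes in Stochastic Policy Extragradient for Zero-Sum Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic policy extragradient (SPE) is a decentralized algorithm for discounted zero-sum Markov games in which both players take the same update. Its published sample complexity scales as $\epsilon^{-5.5}(1-\gamma)^{-13.5}$. We determine how far tuning can lower these exponents, for guarantees that hold for every initial value estimate and remain true when batches are enlarged. With any predetermined common step sizes at most $1-\gamma$ and any nonincreasing temperatures, such a guarantee costs $\widetilde\Omega(\epsilon^{-4}(1-\gamma)^{-6})$ samples, already on single-state $2\times3$ games. Under the original ergodicity assumptions, a retuned SPE attains both exponents when $\epsilon\le(1-\gamma)^3$. Finally, if the players may use different step sizes, the same update gives one player an $\epsilon$-optimal last iterate in single-state games with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples.

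## 1 Introduction

Two competing learners cannot easily agree on who should learn faster. This motivated Chen, Ma and Zhou (2022) to design SPE, a model-free version of the entropy-regularized method of Cen et al. (2021) with symmetric and private updates. They state a sample complexity of $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}A}{\mu_{\min}\epsilon^{5.5}(1-\gamma)^{13.5}}\big)$ for duality gap $\epsilon$. Here $A$ is the larger number of actions, $t_{\rm mix}$ is the mixing time, and $\mu_{\min}$ is the smallest stationary probability.

In matrix games, averaged no-regret play needs only $\widetilde{\mathcal O}(\epsilon^{-2})$ samples (Neu, 2015). The difference could come from the analysis of SPE, from its parameters, from its last-iterate output, or from symmetry. We therefore ask the following question.

- **Q:** *What is the best sample complexity that any tuning of SPE can guarantee, and how much of it is caused by symmetry?*

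### 1.1 Our Contributions

We study guarantees of the form "batches at least this large suffice", defined in Section 3.2.

- **A lower bound for symmetric tunings.** Every such guarantee costs $\widetilde\Omega(\epsilon^{-4}(1-\gamma)^{-6})$ samples. The common step sizes may vary arbitrarily in $[0,1-\gamma]$, the temperature may be annealed, and the batch sizes and exploration rates are unrestricted.
- **A matching upper bound.** A symmetric tuning attains these exponents in uniformly ergodic Markov games, up to a term that is of lower order when $\epsilon\le(1-\gamma)^3$.
- **A quadratic price of symmetry.** In single-state games, let the players take turns and let one player's step size decay geometrically. That player's last iterate is $\epsilon$-optimal after $\widetilde{\mathcal O}(A\epsilon^{-2}(1-\gamma)^{-4})$ samples. The lower bound applies to this same one-sided task.

### 1.2 Other related work

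**Last-iterate lower bounds.** Fiegel et al. (2025) prove a $t^{-1/4}$ lower bound in $L^2$ for uncoupled learners whose played policies must be near equilibrium at every round. It arises because this requirement limits exploration. It does not apply to SPE, which knows its budget, may explore freely, and is judged only by its output. Cai et al. (2024) show that optimistic multiplicative weights can be slow without noise, because an action of tiny weight reacts late. Our example combines such a delay with sampling noise.

**Last-iterate upper bounds.** The exponent $4$ is attained in matrix games by regularized EXP3 (Fiegel et al., 2025) and by log-barrier mirror descent (Fiegel et al., 2026). For Markov games with hitting time $L$, the main bound of Zhang (2026) gives $\widetilde{\mathcal O}(A^4(L+1)\epsilon^{-4}(1-\gamma)^{-9})$ samples. That guarantee is anytime and needs no knowledge of $L$. Ours uses a fixed budget and has $t_{\rm mix}/\mu_{\min}$ in place of $L$, but its leading term has smaller powers of $A$ and of the horizon.

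**Unequal step sizes.** Daskalakis et al. (2020) use two timescales to obtain one-sided guarantees on average over the iterates. Our third result draws on two ideas from convex optimization: step-size decay for the last iterate (Jain et al., 2019) and gradients evaluated at a running average (Nesterov and Shikhman, 2015; Cutkosky, 2019).

## 2 Background of Markov Game and Entropy Regularization

A game has a finite state space $\mathcal S$, at most $A\ge2$ actions per player, rewards $R(s,a,b)\in[0,1]$, a transition kernel $\mathcal P$, and a discount factor $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$. Player 1 maximizes with policy $x$, and player 2 minimizes with policy $y$. Their discounted value is $V_{x,y}$, and the equilibrium value is $V^*$. The duality gap and the exploitability of player 1 are

$$D(x,y)=\max_s\Big[\max_{\tilde x}V_{\tilde x,y}(s)-\min_{\tilde y}V_{x,\tilde y}(s)\Big],\qquad \mathcal E(x)=\max_s\Big[V^*(s)-\min_{\tilde y}V_{x,\tilde y}(s)\Big].$$

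Clearly $\mathcal E(x)\le D(x,y)$.

For a matrix $G$ and a temperature $\tau>0$, let $f_\tau(G;x,y)=x^\top Gy+\tau\mathcal H(x)-\tau\mathcal H(y)$, where $\mathcal H$ is the entropy. Its unique saddle point satisfies

$$x^*\propto e^{Gy^*/\tau},\qquad y^*\propto e^{-G^\top x^*/\tau}.\tag{1}$$

The saddle value ${\rm val}_\tau(G)$ is $1$-Lipschitz in the entrywise maximum norm. Hence $(\mathcal T_\tau V)(s)={\rm val}_\tau\big((R+\gamma\mathcal PV)(s)\big)$ is a $\gamma$-contraction. We call its fixed point $V_\tau$.

## 3 Stochastic Policy Extragradient and Its Tunings

### 3.1 Review of the algorithm

A *batch* at $(x,y)$ consists of $N$ consecutive transitions under smoothed policies $x',y'$. Here $x'=(1-\beta)x+\beta\cdot\text{uniform}$, and $y'$ is defined likewise with its own smoothing constant. Given a value estimate $\widehat V_k$, put $Z_i=R_i+\gamma\widehat V_k(s_{i+1})$, and let $N_s$ count the visits to $s$. The players compute

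$$\hat g(s,a)=\frac{\sum_i Z_i\mathbb 1\{s_i=s,a_i=a\}}{N_s\,x'(a|s)},\qquad \hat\ell(s,b)=\frac{\sum_i Z_i\mathbb 1\{s_i=s,b_i=b\}}{N_s\,y'(b|s)}.\tag{2}$$

Empty averages are set to zero. At inner step $t$, the update map is $\mathsf U_\eta(p,g)\propto p^{1-\eta\tau_t}e^{\eta g}$, applied in each state.

**Algorithm 1 (SPE).** For $k=0,\dots,K-1$:

1. Start from uniform $x_0,y_0$. For $t=0,\dots,T_k-1$:
   - From a batch at $(x_t,y_t)$, set $\bar x_{t+1}=\mathsf U_{\eta_t^{(1)}}(x_t,\hat g)$ and $\bar y_{t+1}=\mathsf U_{\eta_t^{(2)}}(y_t,-\hat\ell)$.
   - From a new batch at $(\bar x_{t+1},\bar y_{t+1})$, set $x_{t+1}=\mathsf U_{\eta_t^{(1)}}(x_t,\hat g)$ and $y_{t+1}=\mathsf U_{\eta_t^{(2)}}(y_t,-\hat\ell)$.
2. Draw an unsmoothed batch at $(\bar x_{T_k},\bar y_{T_k})$. Let $\widehat V_{k+1}(s)$ be the average of $Z_i$ over the visits to $s$, plus $\tau\mathcal H(\bar x_{T_k}(s))-\tau\mathcal H(\bar y_{T_k}(s))$.

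The output is the pair $(\bar x_{T_k},\bar y_{T_k})$ for $k=K-1$.

### 3.2 Tunings and their cost

A *tuning* fixes in advance the loop lengths, the batch sizes, and the following parameters, which may depend on $k$ and $t$:

- step sizes $\eta_t^{(1)},\eta_t^{(2)}\in[0,1-\gamma]$;
- temperatures $\tau_t\in[0,1]$, nonincreasing within each inner loop and ending at $\tau$;
- smoothing constants in $[0,1]$ for each batch and player, which may be functions of the batch sizes.

The tuning is *symmetric* if $\eta_t^{(1)}=\eta_t^{(2)}$ throughout. Its *cost* is the sum of its batch sizes. The tunings of Chen et al. are symmetric, with constant step size and temperature.

**Definition 1.** A tuning is *$(\epsilon,\delta)$-sufficient* for $D$ (or $\mathcal E$) on a class of games if the output has $D\le\epsilon$ (or $\mathcal E\le\epsilon$) with probability at least $1-\delta$. This must hold for every game in the class, every $\widehat V_0\in[0,H]^{\mathcal S}$, and all deterministic batch sizes at least as large as the prescribed ones.

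Any error bound that decreases in the batch sizes, such as the one stated in Theorem 1 of Chen et al., asserts a guarantee of this form.

## 4 Tight Sample Complexity of SPE

We begin with the lower bound.

**Theorem 1** (Lower bound). *There is an absolute constant $c>0$ such that the following holds whenever $\epsilon(1-\gamma)\le c$. Every symmetric tuning that is $(\epsilon,0.9)$-sufficient for $\mathcal E$, or for $D$, on single-state $2\times3$ games has cost at least*

$$\frac{c}{\epsilon^4(1-\gamma)^6\ln^4\frac1{\epsilon(1-\gamma)}}.$$

**Remark 1.** The proof uses only the initialization $\widehat V_0=H/2$. It also works for $\widehat V_0=0$ when $K\ge H+1$.

For the upper bound we adopt the assumptions of Chen et al.

**Assumption 1.** *Under every stationary policy pair $\pi$, the state chain has a stationary distribution $\mu_\pi\ge\mu_{\min}>0$. From every initial state, its law at time $t_{\rm mix}\ge1$ is within total variation distance $1/4$ of $\mu_\pi$.*

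**Theorem 2** (Upper bound). *For $\epsilon,\delta\in(0,1)$, some symmetric tuning is $(\epsilon,\delta)$-sufficient for $D$ on the games satisfying Assumption 1 and has cost*

$$\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}A}{\mu_{\min}}\Big[\frac1{\epsilon^4(1-\gamma)^6}+\frac1{\epsilon^3(1-\gamma)^9}\Big]\Big).$$

Thus the smallest cost of a sufficient symmetric tuning is $\widetilde\Theta(\epsilon^{-4}(1-\gamma)^{-6})$ when $\epsilon\le(1-\gamma)^3$ and the parameters $A\ge3$, $t_{\rm mix}$ and $\mu_{\min}$ are fixed. Unequal step sizes escape the lower bound.

**Theorem 3** (Unequal step sizes). *For $\epsilon,\delta\in(0,1)$, some tuning is $(\epsilon,\delta)$-sufficient for $\mathcal E$ on single-state games and has cost $\widetilde{\mathcal O}\big(\frac{A}{\epsilon^2(1-\gamma)^4}\big)$.*

A second run with the roles exchanged gives a pair with duality gap at most $2\epsilon$.

**Technical Novelty.** Each proof rests on one observation.

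- For Theorem 1, SPE must resolve reward differences of order $\epsilon/H$. It therefore almost eliminates a punishing action that is worse by $\lambda\asymp(\epsilon/H)\ln(H/\epsilon)$. Such an action needs a total step length of order $1/\lambda$ to return. With equal step sizes, player 1 meanwhile performs an uncorrected random walk of size at least of order $H/(\lambda\sqrt n)$, where $n$ counts samples. Keeping this below $\lambda$ requires $n\gtrsim H^2/\lambda^4$.
- For Theorem 2, constant smoothing is exactly a small change of the game, so its bias does not accumulate. The remaining noise is controlled through the logarithm of the KL divergence. We do not use the duality gap bound of Chen et al., because step (iv) of their (52) requires $4\|Q\|_\infty^2/\tau\le2/\eta$, which fails for small $\tau$.
- For Theorem 3, player 2 responds to a moving average of player 1's policies. Decaying player 1's step size at exactly player 2's forgetting rate yields a potential function that pulls the iterate onto this average.

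## 5 Conclusion

For sufficient symmetric tunings, the exponents $(5.5,13.5)$ of SPE can be lowered to $(4,6)$ at high accuracy, and no further. In single-state games, unequal step sizes lower the accuracy exponent to $2$. Our lower bound does not address a tuning that succeeds at one batch schedule but fails when given more samples. The sharp dependence on $A$, $t_{\rm mix}$ and $\mu_{\min}$, and a multi-state version of Theorem 3, are left open.

## References

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., and Zheng, W. (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*.

Cen, S., Wei, Y., and Chi, Y. (2021). Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*.

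Chen, Z., Ma, S., and Zhou, Y. (2022). Sample efficient stochastic policy extragradient algorithm for zero-sum Markov game. *ICLR*.

Cutkosky, A. (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.

Daskalakis, C., Foster, D. J., and Golowich, N. (2020). Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*.

Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.

Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. *ArXiv:2604.15242*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Jain, P., Nagaraj, D., and Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.

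Nesterov, Y. and Shikhman, V. (2015). Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20.

Zhang, Y. (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. *ArXiv:2610.05968*.

Zurek, M. and Chen, Y. (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.

# Appendix

Throughout, $\epsilon_0=\epsilon/H$, and $C$ denotes an absolute constant that may change between occurrences.

## A Proof of Theorem 1

Since $\mathcal E\le D$, it suffices to treat $\mathcal E$. We fix a large integer $M$ and then take $\epsilon_0$ small in terms of $M$. The constants $C$ do not depend on $M$.

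**Step 0: exact batches.** Call a batch *exact* if its estimates are replaced by their conditional expectations. Let the sizes of some chosen batches tend to infinity, along a subsequence on which all smoothing constants converge. The output then converges in law to that of the process in which the chosen batches are exact.

This follows by induction over the batches. All policies have full support, so the estimates from a growing batch converge in probability, locally uniformly in the current policies and value. A batch of fixed size has finitely many outcomes, whose probabilities and resulting updates are continuous in these quantities and in the smoothing constants.

The event $\{\mathcal E>\epsilon\}$ is open. A sufficient tuning therefore still has $\mathbb P(\mathcal E>\epsilon)\le0.9$ after any batches are enlarged or made exact.

**Step 1: the inverse temperature is large.** Consider the last inner loop, with length $T$ and common step sizes $\eta_t$. Put

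$$\alpha_t=\eta_t\tau_t,\qquad q_t=1-\alpha_t,\qquad W_0=0,\qquad W_{t+1}=q_tW_t+\eta_t.$$

Since $\tau_t$ is nonincreasing, induction gives $\tau_tW_t\le1$.

Label the rows $a\in\{\pm1\}$ and the columns $b\in\{0,\pm1\}$. Take $R(1,\cdot)=\frac12+4\epsilon_0$ and $R(-1,\cdot)=\frac12$, with all batches exact. The output satisfies $x(1)/x(-1)=e^{4\epsilon_0W_T}$ and $\mathcal E(x)=4\epsilon\,x(-1)$. As $1/(1+e)>1/4$, sufficiency forces $W_T>1/(4\epsilon_0)$.

Let $\lambda=16\epsilon_0\ln(1/\epsilon_0)$. Let $t_0$ be the largest index for which $\Delta:=\sum_{t=t_0}^{T-1}\eta_t\ge1/(M^5\lambda)$. It exists because $\sum_t\eta_t\ge W_T$, and $\Delta\le2/(M^5\lambda)$. Using $W_t\ge W_T-\Delta$, we obtain for $t_0\le t<T$

$$W_t\ge\frac1{8\epsilon_0},\qquad \tau_t\le8\epsilon_0,\qquad \omega_t:=\prod_{r=t}^{T-1}q_r\ge\frac12.\tag{3}$$

Set $\omega_T=1$.

**Step 2: the hard game.** Now take

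$$R(a,b)=\frac12+\frac{ab}4+\lambda|b|.$$

This matrix has value $1/2$. For a policy $x(a)\propto e^{au}$,

$$\mathcal E(x)\ge H\big(\tfrac14\tanh|u|-\lambda\big).\tag{4}$$

While batches are exact, symmetry keeps player 1 uniform and gives columns $\pm1$ equal weight. Since $\tau\le8\epsilon_0$, each exact outer iteration has $\widehat V_{k+1}-\gamma\widehat V_k\in[0.4,0.6]$. Either initialization in Remark 1 then gives $\widehat V_{K-1}\in[H/4,H]$. Thus $Z_i\in[H/8,H]$ in the last loop.

For $t_0\le t<T-1$, call the second batch of step $t$ its *driving* batch. For $t=T-1$, the driving batch is the first one, which produces the output. Make all other batches exact. Let $n_t$ be the driving batch sizes, and put

$$\nu_t=\eta_t^2H^2/n_t,\qquad\kappa^2=\sum_{t=t_0}^{T-1}\nu_t.$$

Suppose for contradiction that the cost is at most $H^2/(M^{14}\lambda^4)$. By Cauchy–Schwarz, $\kappa^2\ge H^2\Delta^2/\sum_tn_t\ge M^4\lambda^2$. Multiply every $n_t$ by $\lfloor\kappa^2/(M\lambda)^2\rfloor$. After this enlargement,

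$$M^2\lambda^2\le\kappa^2\le2M^2\lambda^2,\qquad n_t\ge M^2.\tag{5}$$

Write $x_t(a)\propto e^{au_t}$, and let $u_T$ describe the output $\bar x_T$. For $b=\pm1$, put $p_t(b)=y_t(b)/y_t(0)$ and $P_t=p_t(1)+p_t(-1)$. Then $u_{t_0}=0$ and $P_{t_0}=2e^{-\lambda W_{t_0}}\le2\epsilon_0^2$.

Let $\theta=M^2\lambda$. Let $\varsigma$ be the first $t\in[t_0,T-1]$ with $|u_t|>\theta$ or $P_t>\theta^2$, and set $\varsigma=T$ if there is none.

**Step 3: the punishing columns stay rare.** Fix $t_0\le t<\varsigma$. Weighted AM–GM and (3) give

$$p^{q_t}\le\epsilon_0^{-2\alpha_t}(p+\alpha_t\epsilon_0^2)\le e^{\eta_t\lambda}(p+\alpha_t\epsilon_0^2).\tag{6}$$

Let $(\tilde x,\tilde y)$ be the pair at which the driving batch is drawn, before smoothing. For $t=T-1$ it is $(x_t,y_t)$. Otherwise it is an exact prediction, with row parameter at most $2\theta$ in absolute value and with $\tilde y(b)/\tilde y(0)$ within a factor $e$ of $p_t(b)^{q_t}$. In both cases,

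$$|\tilde x(1)-\tfrac12|\le\theta,\qquad\tilde y(\pm1)\le C\theta^2.\tag{7}$$

Suppose also that $t<T-1$. Then $p_{t+1}(b)=p_t(b)^{q_t}e^\zeta$, where $\zeta=\eta_t(\hat\ell(0)-\hat\ell(b))$. Any smoothing satisfies $\tilde y'\ge\min(\tilde y,1/3)$. Hence $\tilde y'(0)\ge1/3$ and $\tilde y'(b)\ge p_t(b)^{q_t}/C$. Since $\hat\ell(b)\ge0$ and $\eta_tH\le1$, conditionally on the past we have

$$\zeta\le3,\qquad|\mathbb E_t\zeta|\le C\eta_t\theta,\qquad{\rm Var}_t\,\zeta\le\nu_t\big(3+Cp_t(b)^{-q_t}\big).$$

The inequality $e^\zeta\le1+\zeta+2\zeta^2$ holds for $\zeta\le3$. Together with (6), it yields

$$\mathbb E_tP_{t+1}\le(1+C\eta_t\theta)P_t+C(\nu_t+\alpha_t\epsilon_0^2).$$

As $\theta\Delta\le1$, iterating gives $\mathbb EP_{\min(\varsigma,T-1)}\le C\kappa^2$. By Markov's inequality, the process stops because of $P_t$ with probability at most $C\kappa^2/\theta^2\le C/M^2$.

**Step 4: player 1 performs a random walk.** We have $u_{t+1}=q_tu_t+\eta_t\bar\xi_t$, where $\bar\xi_t$ is the batch average of $\xi=aZ/(2\tilde x'(a))$. For $t<\varsigma$,

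$$|\mathbb E_t\xi|=\tfrac14|\tilde y'(1)-\tilde y'(-1)|\le C\theta^2.$$

Let $\xi^0$ be the corresponding variable when the unsmoothed pair is (uniform, column $0$). Its law is deterministic, its mean is zero, and $H/8\le|\xi^0|\le H$. By (7), before $\varsigma$ we can couple each sample with such a reference sample so that their action pairs differ with probability at most $C\theta$. The reference samples are mutually independent, and we continue drawing them after $\varsigma$. Before $\varsigma$, the coupling gives $\mathbb E_t(\xi-\xi^0)^2\le CH^2\theta$.

For $t\le\varsigma$, decompose

$$\omega_tu_t=S_t+E_t,\qquad S_t=\sum_{r=t_0}^{t-1}\omega_{r+1}\eta_r\bar\xi_r^0.$$

The term $E_t$ is a drift of size at most $C\Delta\theta^2\le C\lambda/M$, plus a stopped martingale of variance at most $C\theta\kappa^2$. Doob's inequality gives

$$\mathbb P\Big(\max_{t\le\varsigma}|E_t|>\lambda\Big)\le C\theta M^2,\qquad\mathbb P\Big(\max_{t\le T}|S_t|>\frac\theta4\Big)\le\frac C{M^2}.$$

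The variance of $S_T$ is at least $\kappa^2/256$. By (5), each of its independent summands has absolute value at most $\sqrt{\nu_t/n_t}\le\kappa/M$. The Berry–Esseen theorem therefore gives $\mathbb P(|S_T|\le10\lambda)\le C/M$.

These three exceptional events and the one in Step 3 have total probability below $0.1$. Outside them, $|u_t|\le2(\theta/4+\lambda)\le\theta$ for all $t\le\varsigma$. Hence $\varsigma=T$ and $|u_T|\ge9\lambda$. By (4), $\mathcal E>H\lambda>\epsilon$, which contradicts Step 0.

The cost thus exceeds $H^2/(M^{14}\lambda^4)$, which is the stated bound. □

## B Estimation Error Bounds

Let $\iota=C_0\ln\frac{|\mathcal S|AHt_{\rm mix}}{\mu_{\min}\epsilon\delta}$ for a large absolute constant $C_0$. We use two published inequalities.

- **Freedman (1975).** Suppose a martingale starts at zero and has increments bounded in absolute value by $B$. With probability at least $1-2e^{-\iota}$, either its predictable variation exceeds $v$ or its final absolute value is at most $\sqrt{2v\iota}+B\iota$.
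- **Paulin (2015)**, in the form of (79) in Chen et al. Under Assumption 1, consider a batch of size $N$ played by $\pi$ from any state, with $m:=N\mu_\pi(s)\ge t_{\rm mix}\iota$. With probability at least $1-2e^{-\iota}/\sqrt{\mu_{\min}}$,

$$|N_s/m-1|\le C\sqrt{t_{\rm mix}\iota/m}.\tag{8}$$

Each proof below uses these a number of times polynomial in $|\mathcal S|,A,H,1/\epsilon$ and $\iota$. We work on the event, of probability at least $1-\delta$, that all uses succeed.

When $\tau\ln A\le1$, induction gives $\|\widehat V_k\|_\infty\le2H$ and $|Z_i|\le2H$. Fix a state $s$, put $G=(R+\gamma\mathcal P\widehat V_k)(s)$, and let $\psi=\hat g(s,\cdot)-Gy'$. For any vector $w$ determined before the batch,

$$\langle w,\psi\rangle=\frac m{N_s}\mathcal M(w),\qquad\mathcal M(w)=\frac1m\sum_i\mathbb 1\{s_i=s\}\Big(\frac{Z_iw(a_i)}{x'(a_i)}-w^\top Gy'\Big).\tag{9}$$

The sum $\mathcal M(w)$ is a martingale. Its increments, and its predictable variation when $N_s\le2m$, are bounded respectively by

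$$\frac{4H}m\max_a\frac{|w(a)|}{x'(a)}\qquad\text{and}\qquad\frac{8H^2}m\sum_a\frac{w(a)^2}{x'(a)}.\tag{10}$$

In particular, if $m/2\le N_s\le2m$ and $mx'(a)\ge\iota$, then

$$\psi(a)^2\le\frac{CH^2\iota}{mx'(a)}.\tag{11}$$

The same statements hold for player 2. We also use the following facts for distributions $p,p^*$ with $d=\sqrt p-\sqrt{p^*}$:

$$\|d\|_2^2\le{\rm KL}(p^*\|p),\qquad|p-p^*|\le2\sqrt p\,|d|+d^2\ \text{ entrywise}.\tag{12}$$

## C Analysis of the Inner Loop

Here and in Appendix D, both players use

$$\eta=\frac1{16H},\qquad\tau=\frac{\epsilon_0}\iota,\qquad\alpha=\eta\tau,\qquad q=1-\alpha,\qquad T=\lceil\iota/\alpha\rceil+1.$$

Within an inner loop, they use one smoothing constant $\beta$. Fix a state, let $u_1,u_2$ be the uniform distributions, and define

$$\widetilde G=(1-\beta)G+\beta(Gu_2)\mathbf 1^\top+\beta\mathbf 1(u_1^\top G).$$

Then $\widetilde Gy-Gy'$ and $\widetilde G^\top x-G^\top x'$ are constant vectors, which do not affect the updates. Moreover, $\|\widetilde G\|_\infty\le4H$ and $\|\widetilde G-G\|_\infty\le6\beta H$. Let $z^*=(x^*,y^*)$ be the saddle point of $f_\tau(\widetilde G;\cdot,\cdot)$. For pairs $z=(x,y)$, divergences are summed over the players.

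**Lemma 1.** *Suppose $\alpha^2/t_{\rm mix}\le\rho^2\le\beta/t_{\rm mix}$ and $\beta\le\alpha$. Suppose all batch sizes are at least $n/\mu_{\min}$, where $n=C_1A\iota/(\beta\rho^2)$ and $C_1$ is a large absolute constant. Then ${\rm KL}(z^*\|\bar z_T)\le C\rho^2$.*

*Proof.* Let $c$ denote constants that can be made arbitrarily small by increasing $C_1$. At step $t$, write $z=z_t$, $\bar z=\bar z_{t+1}$ and $z^+=z_{t+1}$. Let $\psi,\bar\psi$ be the errors of the two batches, with the sign of player 2's component reversed. By (8) and (11), every batch satisfies

$$|m/N_s-1|\le\sqrt\alpha,\qquad\eta^2\|\psi\|_\infty^2\le c\rho^2,\qquad\eta^2\sum_ax'(a)\psi(a)^2\le c\alpha\rho^2,\tag{13}$$

and likewise for player 2. Put $\Gamma_t={\rm KL}(z^*\|z_t)+\rho^2$.

*One-step recursion.* Let $\Phi(z)=(\widetilde Gy,-\widetilde G^\top x)$. By (1), up to a constant for each player,

$$\ln z^+-q\ln z-\alpha\ln z^*=\eta\big(\Phi(\bar z)-\Phi(z^*)+\bar\psi\big).$$

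Following Cen et al. (2021), take the inner product with $\bar z-z^*$. The $\Phi$ terms cancel, leaving

$${\rm KL}(z^*\|z^+)=q{\rm KL}(z^*\|z)-\alpha{\rm KL}(\bar z\|z^*)-q{\rm KL}(\bar z\|z)+{\rm KL}(\bar z\|z^+)+\eta\langle\bar\psi,\bar z-z^*\rangle.$$

We have $z^+\propto\bar ze^h$, where $h=\eta(\Phi(\bar z)-\Phi(z)+\bar\psi-\psi)$ satisfies $\|h\|_\infty\le1$. Therefore ${\rm KL}(\bar z\|z^+)\le\langle\bar z,h^2\rangle$.

Since $\sum_ax(a)^q\ge1$ and $\alpha\ln(A/\beta)\le1$, we have $\bar x\le Cx^q\le Cx'$. Also $\bar x\le2\bar x'$. The same bounds hold for player 2. By (13) and Pinsker's inequality, $\langle\bar z,h^2\rangle\le\frac38{\rm KL}(\bar z\|z)+\alpha\rho^2$. Hence

$$\Gamma_{t+1}\le q\Gamma_t+2\alpha\rho^2+\chi_t\Gamma_t,\qquad\chi_t:=\eta\langle\bar\psi,\bar z-z^*\rangle/\Gamma_t.\tag{14}$$

*The prediction.* We have $\bar x\propto x^q(x^*)^\alpha e^{h'}$, where $h'=\eta(\widetilde G(y-y^*)+\psi)$ and $\|h'\|_\infty\le\|y-y^*\|_1/4+\rho\le1$. Since $x^q(x^*)^\alpha\le qx+\alpha x^*$,

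$${\rm KL}(x^*\|\bar x)\le q{\rm KL}(x^*\|x)+q\langle x-x^*,h'\rangle+\|h'\|_\infty^2.$$

Adding the bound for player 2 and applying Pinsker's inequality gives

$${\rm KL}(z^*\|\bar z_{t+1})\le C\Gamma_t.\tag{15}$$

*The noise.* Put $w=\bar x-x^*$. From (12), (15), $\bar x'\ge\beta/A$ and $\rho^2\le\min(\beta,\Gamma_t)$,

$$\sum_a\frac{w(a)^2}{\bar x'(a)}\le C\Big(\Gamma_t+\frac{A\Gamma_t^2}\beta\Big)\le\frac{CA\Gamma_t^2}{\rho^2},\qquad\max_a\frac{|w(a)|}{\bar x'(a)}\le\frac{CA\Gamma_t}{\beta\rho}.$$

Consider the terms $\eta\mathcal M(w)/\Gamma_t$ for the second batches. Set a term to zero if (15) fails, which is known before that batch is drawn. By (10), their sum over any $l$ consecutive steps has increments at most $c\sqrt\alpha/\iota$ and predictable variation at most $cl\alpha/\iota$. Freedman's inequality bounds this sum by $c\sqrt{l\alpha}$ in absolute value.

The case $l=1$ and (13) show that restoring the factor $m/N_s$ in (9) changes each term by at most $c\alpha$. Adding both players, every interval $I$ of length $l$ satisfies

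$$\sum_{t\in I}\chi_t\le c\sqrt{l\alpha}+cl\alpha\le1+l\alpha/4.\tag{16}$$

*Conclusion.* By (14),

$$\ln\Gamma_{t+1}\le\ln\Gamma_t-\alpha+2\alpha\rho^2/\Gamma_t+\chi_t.$$

The drift $-\alpha+2\alpha\rho^2/\Gamma_t$ is always at most $\alpha$, and is at most $-\alpha/2$ when $\Gamma_t>4\rho^2$. If the latter held for all $t\le T-1$, then (16) would give $\Gamma_{T-1}\le(1+2\ln A)e^{1-\iota/4}<\rho^2$, which is impossible.

Summing from the last $t\le T-1$ with $\Gamma_t\le4\rho^2$ gives $\Gamma_{T-1}\le4e^2\rho^2$. The claim follows from (15). □

## D Proof of Theorem 2

Take $K=\lceil H\iota\rceil+1$, and set

$$(\beta,\rho^2)=\Big(\frac\alpha H,\frac\alpha{Ht_{\rm mix}}\Big)\ \text{ for }k<K-1,\qquad(\beta,\rho^2)=\Big(\alpha,\frac{\alpha\epsilon}{t_{\rm mix}}\Big)\ \text{ for }k=K-1.$$

All batches of iteration $k$, including its value batch, have the size prescribed by Lemma 1. The first $K-1$ iterations cost $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}AH^9}{\mu_{\min}\epsilon^3}\big)$, and the last costs $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}AH^6}{\mu_{\min}\epsilon^4}\big)$. The argument uses only lower bounds on batch sizes. We show $D\le C\epsilon$, which suffices after rescaling $\epsilon$.

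**Value estimates.** Let $k<K-1$, and let $(x,y)$ be the result of the inner loop in a given state. By (1),

$$f_\tau(\widetilde G;x,y)-{\rm val}_\tau(\widetilde G)=(x-x^*)^\top\widetilde G(y-y^*)-\tau{\rm KL}(x\|x^*)+\tau{\rm KL}(y\|y^*).$$

By Lemma 1, the first term is at most $CH\rho^2$ in absolute value. For the others, use

$$r\ln r-r+1\le C(1+\ln_+r)(\sqrt r-1)^2,\qquad\ln\frac1{x^*(a)}\le\frac{8H}\tau+\ln A.$$

With (12), these give $\tau{\rm KL}(x\|x^*)\le CH\rho^2$, and likewise for $y$.

By (9) and (10) with $w=x'=x$, the value batch has error at most $CH\sqrt{\iota/n}\le CH\beta$. Thus $\|\widehat V_{k+1}-\mathcal T_\tau\widehat V_k\|_\infty\le CH\beta\le C\epsilon_0/H$. Contraction gives $\|\widehat V_{K-1}-V_\tau\|_\infty\le C\epsilon_0$.

**One-step gain of a deviation.** Put $Q=R+\gamma\mathcal PV_\tau$. In the last iteration, $\|\widetilde G-Q(s)\|_\infty\le C\epsilon_0$. The saddle property gives $\max_a(\widetilde Gy^*)_a\le{\rm val}_\tau(\widetilde G)+\tau\ln A$. Therefore

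$$\max_a\big(Q(s)y^*(s)\big)_a\le V_\tau(s)+C\epsilon_0.$$

Let $a(\cdot)$ be a deterministic stationary best response to the output $y$. Under the pair $(a,y)$, define

$$g(s)=\mathbb E[R+\gamma V_\tau(s')\mid s]-V_\tau(s),\qquad\sigma^2(s)={\rm Var}(R+\gamma V_\tau(s')\mid s).$$

Center $Q(s,a(s),\cdot)$ at its mean under $y(s)$, and take its inner product with $y(s)-y^*(s)$. By (12), Cauchy–Schwarz and Lemma 1, the result is at most $C\rho\sigma(s)+CH\rho^2$. Hence

$$g(s)\le C\epsilon_0+C\rho\sigma(s)\le C.\tag{17}$$

**Total variance.** We adapt the argument of Azar et al. (2013), in the span form used by Zurek and Chen (2024). The function $V_\tau$ is the discounted value of a stationary pair with per-state rewards in $[-1,2]$. Under Assumption 1, the distance to stationarity at time $t$ is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. So $B:=\max V_\tau-\min V_\tau\le C\min(t_{\rm mix},H)$.

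Let $\phi=\max V_\tau-V_\tau\in[0,B]$. By (17) and $\|V_\tau\|_\infty\le2H$, we have $\mathbb E[\phi(s')\mid s]\ge\phi(s)-C$. Consequently,

$${\rm Var}(V_\tau(s')\mid s)\le\mathbb E[\phi(s')^2\mid s]-\phi(s)^2+CB.$$

Along any trajectory, $\sum_t\gamma^t(\phi(s_{t+1})^2-\phi(s_t)^2)\le B^2$. It follows that

$$\mathbb E\sum_t\gamma^t\sigma^2(s_t)\le C(H+B^2+BH)\le CHt_{\rm mix}.$$

By (17) and Cauchy–Schwarz,

$$V_{a,y}(s_0)-V_\tau(s_0)=\mathbb E\sum_t\gamma^tg(s_t)\le C\epsilon+C\rho H\sqrt{t_{\rm mix}}\le C\epsilon.$$

Reversing signs gives $V_\tau(s_0)-\min_{\tilde y}V_{x,\tilde y}(s_0)\le C\epsilon$. Adding the two bounds proves the theorem. □

## E Proof of Theorem 3

**The tuning.** Use $\iota$ with $|\mathcal S|=t_{\rm mix}=\mu_{\min}=1$. Take $K=1$, batches of size $\lceil C_1A\iota\rceil$, and

$$\tau=\frac{\epsilon_0}{\iota^2},\qquad\eta=\frac\tau{H^2},\qquad\alpha=\eta\tau,\qquad q=1-\alpha,\qquad J=\lceil\iota/\alpha\rceil.$$

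There are $2J$ rounds $r=0,\dots,2J-1$, each with two inner steps. Player 2 moves in the first step with step size $\eta$. Player 1 moves in the second with step size $h_r=\eta q^{\max(r-J+1,0)}$. The moving player has smoothing $1$, and the other player has step size and smoothing $0$.

Let $G=R+\gamma\widehat V_0$, whose entries lie in $[0,H]$. Indexed by rounds, the iterates satisfy

$$y_{r+1}=\mathsf U_\eta(y_r,-\hat\ell_r),\qquad x_{r+1}=\mathsf U_{h_r}(x_r,\hat g_r).$$

Here $\hat\ell_r$ and $\hat g_r$ have conditional means $G^\top x_r$ and $Gy_{r+1}$. The output is $x_{2J}$, where the final $\hat g_r$ is taken from the first batch of its step. The cost is $\widetilde{\mathcal O}(AH^4/\epsilon^2)$.

**Noise and a one-step inequality.** For these or larger batches, (11) bounds all estimates of a moving player by $2H$. For a predictable sequence with $\|w_r\|_1\le2$, (10) and Freedman's inequality give

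$$\alpha\Big|\sum_r\langle\hat g_r-Gy_{r+1},w_r\rangle\Big|\le C\alpha H\sqrt J\le C\tau\iota.\tag{18}$$

The same holds for $\hat\ell_r$.

For $x^+=\mathsf U_h(x,g)$ and any distribution $p$, direct expansion gives

$${\rm KL}(p\|x^+)=(1-h\tau)\big[{\rm KL}(p\|x)-{\rm KL}(x^+\|x)\big]+h\langle g,x^+-p\rangle+h\tau\big(\mathcal H(x^+)-\mathcal H(p)\big).$$

Pinsker's inequality gives $h\langle g,x^+-x\rangle-\frac12{\rm KL}(x^+\|x)\le h^2\|g\|_\infty^2$. So for $h\le\eta$ and $\|g\|_\infty\le2H$,

$${\rm KL}(p\|x^+)\le(1-h\tau){\rm KL}(p\|x)+h\langle g,x-p\rangle+Ch\tau\iota.\tag{19}$$

**Moving averages.** Let $F(x)=\min_b(G^\top x)_b$ and $v^*=\max_xF(x)$, so that $\mathcal E(x)=H(v^*-F(x))$. For the analysis only, start from uniform $X_0,Y_0$ and $v_0=0$, and define

$$X_{r+1}=qX_r+\alpha x_r,\qquad Y_{r+1}=qY_r+\alpha y_{r+1},\qquad v_{r+1}=qv_r+\alpha x_r^\top Gy_{r+1}.$$

For $r\ge J$, the initial values affect payoffs by at most $Hq^J\le\tau$.

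Apply (19) to player 2 with $p=y_r$. This gives $\|y_{r+1}-y_r\|_1\le C\sqrt{\eta\tau\iota}\le C\tau\iota/H$. Next iterate (19) for player 2 with $p$ a pure action, multiply by $\tau$, and use (18). Replacing each $y_j$ by $y_{j+1}$ yields

$$v_r\le F(X_r)+C\tau\iota\qquad(J\le r\le2J).\tag{20}$$

Similarly, iterating (19) for player 1 over the first $J$ rounds gives

$$\tau{\rm KL}(p\|x_J)\le v_J-p^\top GY_J+C\tau\iota.$$

This holds for all $p$ simultaneously, because the noise term is affine in $p$ and is controlled at each vertex. Choose first a maximizer of $F$, and then $p=X_J$. With (20), we obtain

$$v_J\ge v^*-C\tau\iota,\qquad\tau{\rm KL}(X_J\|x_J)\le C\tau\iota.\tag{21}$$

**The decay phase.** For $r\ge J$, put $B_r=\tau q^{J-r}{\rm KL}(X_r\|x_r)$. Convexity gives ${\rm KL}(X_{r+1}\|x_r)\le q{\rm KL}(X_r\|x_r)$. Apply (19) with $p=X_{r+1}$ and multiply by $\alpha/h_r=\tau q^{J-r-1}$:

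$$B_{r+1}\le B_r+\alpha\langle\hat g_r,x_r-X_{r+1}\rangle+C\alpha\tau\iota.$$

By (20), $X_{r+1}^\top Gy_{r+1}\ge v_{r+1}-C\tau\iota$. Therefore

$$\alpha\langle Gy_{r+1},x_r-X_{r+1}\rangle\le q(v_{r+1}-v_r)+C\alpha\tau\iota.$$

Summing over $J\le r<2J$ and using (18) and (21) gives

$$0\le B_{2J}\le q(v_{2J}-v_J)+C\tau\iota^2.$$

Together with (20) and (21), this has two consequences. First, $F(X_{2J})\ge v^*-C\tau\iota^2$. Second, $v_{2J}-v_J\le C\tau\iota$, so $B_{2J}\le C\tau\iota^2$ and

$${\rm KL}(X_{2J}\|x_{2J})\le C\iota^2e^{-\iota}\le\epsilon_0^2.$$

The function $F$ is $1$-Lipschitz in $\ell_1$ on the simplex, since $G-R$ is constant. Hence $v^*-F(x_{2J})\le C\epsilon_0$, that is, $\mathcal E(x_{2J})\le C\epsilon$. Rescaling $\epsilon$ completes the proof. □
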